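\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\title{A Short Proof of Strong Consistency for\\ Multivariate Batch Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding when to stop a Markov chain Monte Carlo simulation calls for a strongly consistent estimator of the asymptotic covariance matrix. Vats, Flegal and Jones proved that multivariate batch means provides one when the chain is polynomially ergodic. We give a simpler proof. In any fixed direction, the estimator is the square of a seminorm of the partial sum path. Given a strong invariance principle, consistency then follows from one triangle inequality and a chi-squared tail bound. This also removes a logarithmic factor and the monotonicity requirements from the conditions on the batch size. The invariance principle, which the original proof imports from the literature, is given a short direct proof as well, so that no strong approximation theorem is assumed.
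\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a Markov chain Monte Carlo (MCMC) experiment is a vector of averages whose accuracy must be judged from the same correlated sample. Let $\{X_t\}_{t \ge 1}$ be a Markov chain on a countably generated state space $\mathcal{X}$, with kernel $P$ and invariant distribution $F$. For $g: \mathcal{X} \to \real^p$ put $Y_t = g(X_t)$, so that $\theta_n = n^{-1}\sum_{t=1}^n Y_t$ estimates $\theta = \E_F g$. The chain is \textit{polynomially ergodic of order $m$} if, for a finite function $M$ with $\E_F M < \infty$,
\[
d_n(x) := \sup_A |P^n(x,A) - F(A)| \le M(x)\, n^{-m} \qquad \text{for all } x \in \mathcal{X},\ n \ge 1 .
\]
Under suitable conditions on $m$ and $g$, the error $\sqrt{n}(\theta_n - \theta)$ is asymptotically $N_p(0,\Sigma)$, where
\begin{equation}
\label{eq:sigma}
\Sigma = \Gamma_0 + \sum_{k \ge 1} (\Gamma_k + \Gamma_k^T), \qquad \Gamma_k = \Cov_F(Y_1, Y_{1+k}) .
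\end{equation}

\citet{vfj19} built a multivariate effective sample size and a family of stopping rules on strongly consistent estimation of $\Sigma$. Their main theorem (Theorem 2 there) states that the \textit{multivariate batch means} (mBM) estimator of \citet{cs87} is strongly consistent for polynomially ergodic chains. It extends univariate results of \citet{d94} and \citet{jhcn06}.

Their proof has two parts. The first is a \textit{strong invariance principle} (SIP), which places the partial sums close to a Brownian motion. It is quoted from \citet{vfj18}, who deduce it from \citet{kp80}. The second part compares the estimator with its Brownian counterpart by splitting each entry into thirteen terms. Bounding these terms takes the law of the iterated logarithm and the increment bounds of \citet{cr81}. The Brownian counterpart is handled by a result of \citet{d94} on the diagonal and by a further four-term expansion off it.

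\citet{lf18} gave another proof, as a special case of a theorem on weighted batch means, from the same SIP and under the same conditions. \citet{bv22} obtained explicit SIP rates under a stronger ergodicity assumption, and \citet{lq24} treated cyclic samplers; both then invoke the theorem of \citet{vfj19} for consistency. For related results in continuous time and in high dimension, see \citet{pb21} and \citet{pyz24}.

We avoid the expansion by taking a square root first. The square root of the estimated variance in a given direction is a seminorm of the path, so replacing the path by a Brownian one costs at most the seminorm of their difference. No cross terms arise, and no bound on the fluctuations of Brownian motion is needed. The triangle inequality is a familiar tool for sums of squares, but we have not seen it used to prove this theorem. Together with the SIP that \citet{vfj19} quote, this argument of under a page is already a complete proof.

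Since the SIP is one of the assertions of the theorem, we prove it too. Any positive exponent is acceptable, so the blocks in the construction can be very long and the error bounds very crude. Beyond elementary probability, we use only Burkholder's inequality and the maximal coupling theorem.

Section~\ref{sec:mbm} states the results and compares them with the original ones. Section~\ref{sec:rules} records the consequence for stopping rules, and Section~\ref{sec:disc} is a brief discussion. The proofs are in Appendices~\ref{app:general}--\ref{app:rules}.

\section{Strong Consistency of the Batch Means Estimator}
\label{sec:mbm}

Given a positive integer batch size $b_n$, there are $a_n = \lfloor n/b_n \rfloor$ batches, with means $\bar{Y}_k = b_n^{-1}\sum_{t=1}^{b_n} Y_{kb_n+t}$ for $0 \le k < a_n$. When $a_n \ge 2$, the mBM estimator is
\[
\Sigma_n = \frac{b_n}{a_n-1} \sum_{k=0}^{a_n-1} (\bar{Y}_k - \theta_n)(\bar{Y}_k - \theta_n)^T .
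\]
Write $S_n = \sum_{t=1}^n (Y_t - \theta)$, with $S_0 = 0$, and let $\|\cdot\|$ be the Euclidean norm of a vector or matrix. We use one condition on the process and one on the batch size.

\begin{cond}
\label{cond:sip}
The process $\{Y_t\}$ can be realized jointly with a standard $p$-dimensional Brownian motion $B$ so that, with probability 1,
\[
\|S_n - LB(n)\| < D\gamma(n) \qquad \text{for all large } n .
\]
Here $L$ is a lower triangular matrix, $\gamma$ is a nonnegative increasing function, and $D$ is a finite random variable.
\end{cond}

\begin{cond}
\label{cond:batch}
For every $\epsilon > 0$, $\sum_n \exp(-\epsilon n/b_n) < \infty$.
\end{cond}

The first result does not need the Markov property.

\begin{theorem}
\label{thm:general}
Let $\{Y_t\}$ be any $\real^p$-valued process satisfying Condition~\ref{cond:sip}. If Condition~\ref{cond:batch} holds and $b_n^{-1/2}\gamma(n) \to 0$, then $\Sigma_n \to LL^T$ with probability 1.
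\end{theorem}

\begin{theorem}
\label{thm:markov}
Suppose that $\E_F\|g\|^{2+\delta} < \infty$ for some $\delta > 0$, and that $\{X_t\}$ is polynomially ergodic of order $m > 1 + 2/\delta$, with any initial distribution. Then Condition~\ref{cond:sip} holds with $LL^T = \Sigma$ and $\gamma(n) = n^{1/2-\lambda}$, for some $\lambda \in (0,1/2)$ depending only on $m$ and $\delta$. Consequently, if Condition~\ref{cond:batch} holds and $b_n^{-1/2} n^{1/2-\lambda} \to 0$, then $\Sigma_n \to \Sigma$ with probability 1.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:markov} contains Theorem 2 of \citet{vfj19}, and Theorem~\ref{thm:general} contains the general version in their supplement (Theorem 4 there). Their assumption that $m > (1+\epsilon_1)(1+2/\delta)$ for some $\epsilon_1 > 0$ is the same as ours. They assume $\sum_n (b_n/n)^c < \infty$ for some $c \ge 1$, which implies Condition~\ref{cond:batch} because $x^c e^{-\epsilon x}$ is bounded for $x > 0$. They also assume $b_n^{-1/2}(\log n)^{1/2}\gamma(n) \to 0$, where we omit the logarithm.
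\end{remark}

\begin{remark}
We do not ask that $b_n$ divide $n$, or that $b_n$ and $n/b_n$ be monotone. This matters for the usual choice $b_n = \lfloor n^\nu \rfloor$, for which $n/b_n$ falls whenever $b_n$ jumps. Theorem~\ref{thm:markov} covers this choice when $1 - 2\lambda < \nu < 1$.
\end{remark}

\section{Termination Rules}
\label{sec:rules}

For completeness we also recover the asymptotic validity of the relative fixed-volume rule \citep[Theorem 1]{vfj19}. Let $c_n$ be constants converging to the quantile $\chi^2_{1-\alpha,p}$, such as the Hotelling quantiles used there, and set
\[
C_\alpha(n) = \{z \in \real^p : n(\theta_n - z)^T \Sigma_n^{-1} (\theta_n - z) < c_n\} .
\]
Any convention may be used when $\Sigma_n$ is singular or undefined. Given positive random variables $K_n$ and a minimum run length $n^* \ge 1$, the simulation stops at
\[
T(\epsilon) = \inf\{n \ge n^* : \mathrm{Vol}(C_\alpha(n))^{1/p} + n^{-1} \le \epsilon K_n\} .
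\]

\begin{corollary}
\label{cor:rules}
Let $g$ and $\{X_t\}$ be as in Theorem~\ref{thm:markov}, with $\Sigma$ positive definite. Let $\Sigma_n$ be the mBM estimator of that theorem, or any other strongly consistent estimator of $\Sigma$. If $K_n$ converges with probability 1 to a positive constant, then, as $\epsilon \to 0$, $T(\epsilon) \to \infty$ with probability 1 and $\Pr[\theta \in C_\alpha(T(\epsilon))] \to 1-\alpha$.
\end{corollary}

The proof is the time change argument of \citet{gw92}, and we claim nothing new in it.

\section{Discussion}
\label{sec:disc}

The logarithm in the original batch size condition comes from bounding every Brownian batch mean by the largest one. The estimator involves only their root mean square, which is what the seminorm measures. The step that shortens the proof is thus also the one that weakens the hypothesis.

Our exponent $\lambda$, given in \eqref{eq:lambda}, is explicit and does not depend on $p$. It is also small, since the construction was chosen for brevity. When a better rate is known, as in \citet{bv22}, Theorem~\ref{thm:general} applies with that rate and permits smaller batches.

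\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

By polarization, it is enough to show that for each fixed $u \in \real^p$, with probability 1, $u^T\Sigma_n u \to \sigma^2 := u^TLL^Tu$. Write $u^TLB = \sigma W$, where $\sigma \ge 0$ and $W$ is a standard real Brownian motion. Abbreviate $a = a_n$ and $b = b_n$. Condition~\ref{cond:batch} forces $a \to \infty$, so we may assume $a \ge 2$.

For a real sequence $x = (x_t)_{t \ge 0}$, define
\[
N_n(x) = \left[ \frac{1}{b(a-1)} \sum_{k=0}^{a-1} \Big( x_{(k+1)b} - x_{kb} - \frac{b}{n}\, x_n \Big)^2 \right]^{1/2},
\]
so that $u^T\Sigma_n u = N_n(u^TS)^2$. As the Euclidean norm of a linear function of $x$, $N_n$ is a seminorm. Since $a/(a-1) \le 2$, it satisfies $N_n(x) \le 5\, b^{-1/2}\max_{t \le n}|x_t|$. Hence, with probability 1,
\begin{equation}
\label{eq:triangle}
\big| N_n(u^TS) - \sigma N_n(W) \big| \le \frac{5\|u\|}{\sqrt{b}} \max_{t \le n}\|S_t - LB(t)\| = O\Big(\frac{\gamma(n)}{\sqrt{b}}\Big) \to 0 .
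\end{equation}
The maximum is $O(\gamma(n))$ by Condition~\ref{cond:sip}, because $\gamma$ is increasing and eventually positive.

It remains to show that $N_n(W) \to 1$. The variables $Z_k = b^{-1/2}[W((k+1)b) - W(kb)]$, $0 \le k < a$, are independent standard normals. If $\bar{Z}$ is their average, then
\[
(a-1)N_n(W)^2 = \sum_{k=0}^{a-1}(Z_k - \bar{Z})^2 + \zeta_n^2, \qquad \zeta_n = \sqrt{ab}\,\Big(\frac{W(ab)}{ab} - \frac{W(n)}{n}\Big).
\]
The sum has the $\chi^2_{a-1}$ distribution, and $\zeta_n$ is centered normal with variance $1 - ab/n \le 1$. For $0 < \epsilon < 1$, the Chernoff bounds $\Pr(|\chi^2_v - v| > \epsilon v) \le 2e^{-v\epsilon^2/8}$ and $\Pr(\zeta_n^2 > \epsilon v) \le 2e^{-v\epsilon/2}$, with $v = a-1$, give
\[
\Pr\big(|N_n(W)^2 - 1| > 2\epsilon\big) \le 4e^{-(a-1)\epsilon^2/8} .
\]
Since $a - 1 > n/b - 2$, this is summable in $n$ by Condition~\ref{cond:batch}. The Borel--Cantelli lemma gives $N_n(W) \to 1$ with probability 1, and \eqref{eq:triangle} completes the proof. \qed

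\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}

By Theorem~\ref{thm:general}, only Condition~\ref{cond:sip} has to be verified. The plan is to add a little Gaussian noise to long sums of the $Y_t$. The noisy sums are then close in total variation to independent Gaussian vectors, and so can be made eventually equal to them. Blocking and coupling is the classical route to an SIP \citep{bp79, kp80}, and auxiliary smoothing variables also appear in \citet{g10}. Working in total variation lets a single coupling deal with both dependence and non-normality.

Below, $C$ is a finite constant that may change from line to line, $\|\cdot\|_v$ is the $L^v$ norm, and $\dtv$ is the total variation distance between the laws of its arguments. We use two standard results.

\begin{itemize}
\item \textit{Burkholder's inequality} \citep{b73}. If $\Delta_1, \dots, \Delta_N$ are martingale differences in $\real^p$ and $q \ge 2$, then
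\[
\Big\| \max_{k \le N} \|\Delta_1 + \dots + \Delta_k\| \Big\|_q \le C_{p,q} \sqrt{N}\, \max_{k \le N} \|\Delta_k\|_q .
\]
\item \textit{Maximal coupling} (\citealp{g79}; \citealp[Chapter 4]{t00}). If two random sequences in $\real^p$ satisfy $\dtv((U_j)_{j \ge J}, (V_j)_{j \ge J}) \to 0$ as $J \to \infty$, then they can be realized on one probability space so that, with probability 1, $U_j = V_j$ for all large $j$.
\end{itemize}
In such a coupling, any other random element of a Polish space that was defined jointly with one of the sequences can be retained, by drawing it from its conditional law given that sequence.

Replacing $g$ by $g - \theta$, we take $\theta = 0$. Until the last step of the proof the chain is stationary. Put $r = 2+\delta$. The assumption on $m$ says that $m(1-2/r) > 1$, so we can fix $q \in (2,3]$ and $\eta \in (0,1/2]$ with
\[
s := m(1/q - 1/r) > 1/2 \qquad \text{and} \qquad m(1-2/r) \ge 1 + 2\eta .
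\]

The bounds in the first lemma are of a known type \citep{y80}. The martingale decomposition in its proof goes back to \citet{m75}.

\begin{lemma}
\label{lem:moments}
The series \eqref{eq:sigma} converges, and for all $n$,
\[
\|\Cov(S_n) - n\Sigma\| \le Cn^{1-\eta}, \qquad \E \max_{t \le n}\|S_t\|^q \le Cn^{q/2} .
\]
\end{lemma}

\begin{proof}
Let $1 \le v < r$. The measure $|P^k(x,\cdot) - F|$ has mass $2d_k(x) \le 2$ and is dominated by $P^k(x,\cdot) + F$. Since $\E_F g = 0$, H\"older's inequality for this measure gives
\[
\|P^kg(x)\| \le 2\, d_k(x)^{1-1/r}\big(P^k\|g\|^r(x) + \E_F\|g\|^r\big)^{1/r} .
\]
Bound $d_k^{1-1/r}$ by $d_k^{1/v-1/r}$ and apply H\"older's inequality under $F$ to obtain
\begin{equation}
\label{eq:decay}
\|P^kg\|_v \le C(\E_F d_k)^{1/v-1/r} \le C(k+1)^{-m(1/v-1/r)}, \qquad k \ge 0 .
\end{equation}
With $v = r/(r-1)$ this yields $\|\Gamma_k\| \le \|g\|_r\|P^kg\|_v \le Ck^{-1-2\eta}$ for $k \ge 1$. So \eqref{eq:sigma} converges, and the first bound follows from
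\[
n\Sigma - \Cov(S_n) = \sum_{k \ge 1}\min(k,n)(\Gamma_k + \Gamma_k^T), \qquad \min(k,n) \le k^\eta n^{1-\eta} .
\]

For the second bound, let $\F_t = \sigma(X_1,\dots,X_t)$, with $\F_t$ trivial for $t \le 0$. For $t \le n$, telescoping gives
\[
Y_t = \sum_{i \ge 0:\ 2^i \le n}\Delta_{t,i}, \qquad \Delta_{t,i} = \E[Y_t \mid \F_{t+1-2^i}] - \E[Y_t \mid \F_{t+1-2^{i+1}}] .
\]
By \eqref{eq:decay} with $v = q$, $\|\Delta_{t,i}\|_q \le C2^{-is}$. For fixed $i$, as $t \le n$ runs through one of the $2^i$ residue classes modulo $2^i$, the $\Delta_{t,i}$ form a martingale difference sequence of length at most $2n/2^i$. Burkholder's inequality and $s > 1/2$ now give
\[
\Big\|\max_{t \le n}\|S_t\|\Big\|_q \le C\sum_{i \ge 0} 2^i\, (n/2^i)^{1/2}\, 2^{-is} \le C\sqrt{n} . \qedhere
\]
\end{proof}

The second lemma is Lindeberg's replacement argument with Gaussian smoothing, as used in proofs of Yurinskii's coupling; see \citet[Chapter 10]{p02} and \citet{cmu22}.

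\begin{lemma}
\label{lem:smooth}
Let $\xi_1,\dots,\xi_k$ and $\xi'_1,\dots,\xi'_k$ be copies of centered random vectors $\xi, \xi' \in L^q$, and let $Z \sim N_p(0,I_p)$, all independent. For $\sigma > 0$,
\[
\dtv\Big(\sum_i\xi_i + \sigma Z,\ \sum_i\xi'_i + \sigma Z\Big) \le Ck\left(\frac{\|\Cov(\xi) - \Cov(\xi')\|}{\sigma^2} + \frac{\E\|\xi\|^q + \E\|\xi'\|^q}{\sigma^q}\right),
\]
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
By scaling, take $\sigma = 1$. For a Borel set $A$ let $f(x) = \Pr(x+Z \in A) = \int_A\varphi(z-x)\,dz$, where $\varphi$ is the density of $Z$. Each partial derivative of $f$ is bounded, uniformly in $A$, by the $L^1$ norm of the same derivative of $\varphi$. Hence
\[
\big|f(x+y) - f(x) - y^T\nabla f(x) - \tfrac12 y^T\nabla^2f(x)\,y\big| \le C\min(\|y\|^2,\|y\|^3) \le C\|y\|^q .
\]
In $\E f(\sum_i\xi_i)$, replace $\xi_i$ by $\xi'_i$ one index at a time, expanding around the sum of the other $k-1$ terms. In each of the $k$ steps the linear terms have mean zero, and the means of the quadratic terms differ by at most $C\|\Cov(\xi) - \Cov(\xi')\|$. Adding the remainders and taking the supremum over $A$ proves the claim.
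\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
By Lemma~\ref{lem:moments}, $\Sigma$ is positive semidefinite, so $\Sigma = LL^T$ for a lower triangular $L$. Fix integers $\kappa \ge 16/(q-2)$ and $\tau \ge 6\kappa/\eta$, and put $k_j = j^\kappa$ and $h_j = j^\tau$. These choices ensure that
\begin{equation}
\label{eq:sizes}
k_j^{1/2} \ge k_j^{q/2-1} \ge j^8, \qquad h_j^{1/2} \ge h_j^\eta \ge k_j^6 .
\end{equation}
Divide time into consecutive stages, where stage $j$ consists of $k_j$ blocks of length $h_j$. It has length $\ell_j = k_jh_j$ and ends at $t_j = \ell_1 + \dots + \ell_j$, with $t_0 = 0$. In block $i$ of stage $j$, discard the first $k_j^2$ of the $Y_t$ and let $\xi_{j,i}$ be the sum of the rest. With $\sigma_j = j^{-2}\ell_j^{1/2}$, define
\[
U_j = \sum_{i=1}^{k_j}\xi_{j,i} + \sigma_jZ_j, \qquad V_j = L\big(B(t_j) - B(t_{j-1})\big) + \sigma_jZ'_j ,
\]
where the $Z_j$ and $Z'_j$ are independent $N_p(0,I_p)$ vectors, independent of the chain and of the Brownian motion $B$.

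\medskip
\noindent\textit{Step 1: coupling.}
Let $J \ge 2$. We first decouple the blocks of stages $j \ge J$, following \citet{vr59}. Suppose block $i$ of stage $j$ starts at time $t+1$. By the Markov property, the law of $\xi_{j,i}$ given $\F_t$ is within $d_{k_j^2+1}(X_t)$ of its unconditional law in total variation. This bound has mean at most $Ck_j^{-2}$, since $m > 1$. So making $\xi_{j,i}$ independent of the earlier block sums changes their joint law by at most $Ck_j^{-2}$. By induction, $\{\xi_{j,i} : j \ge J\}$ is within $C\sum_{j \ge J}k_j^{-1}$ of an independent family with the same marginals. (The distance between infinite families is the supremum of the distances between their finite initial segments.)

For the independent family, apply Lemma~\ref{lem:smooth} to stage $j$, with $\xi = \xi_{j,1}$ and $\xi' \sim N_p(0,h_j\Sigma)$. By Lemma~\ref{lem:moments} and \eqref{eq:sizes}, the covariances differ by at most $C(h_j^{1-\eta} + k_j^2) \le Ch_j^{1-\eta}$, and both $q$th moments are at most $Ch_j^{q/2}$. The distance from the decoupled $U_j$ to $V_j$ is therefore at most
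\[
Ck_j\big(\sigma_j^{-2}h_j^{1-\eta} + \sigma_j^{-q}h_j^{q/2}\big) = C\big(j^4h_j^{-\eta} + j^{2q}k_j^{1-q/2}\big) \le Cj^{-2} .
\]
The $V_j$ are independent, and total variation is subadditive over product measures. Thus
\[
\dtv\big((U_j)_{j \ge J},(V_j)_{j \ge J}\big) \le C\sum_{j \ge J}\big(k_j^{-1} + j^{-2}\big) \to 0 \qquad \text{as } J \to \infty .
\]
By maximal coupling, we may realize $(Y,Z)$ and $(B,Z')$ on one space so that, with probability 1, $U_j = V_j$ for all large $j$. The moment bounds below use only the separate laws of these two pairs.

\medskip
\noindent\textit{Step 2: the error at the end of a stage.}
Let $R_n = S_n - LB(n)$, and let $G_j$ be the sum of the $k_j^3$ terms discarded in stage $j$. When $U_j = V_j$,
\[
R_{t_j} - R_{t_{j-1}} = e_j, \qquad \text{where } e_j := G_j + \sigma_j(Z'_j - Z_j) .
\]
By \eqref{eq:sizes}, $\E\|e_j\| \le C(k_j^3 + \sigma_j) \le Cj^{-2}\ell_j^{1/2}$. So $\sum_j\ell_j^{-1/2}\|e_j\|$ has finite mean and is finite with probability 1. Since $\ell_j$ increases, $\|R_{t_j}\| = O(\ell_j^{1/2})$ with probability 1.

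\medskip
\noindent\textit{Step 3: the error within a stage.}
Let $H_j = \max_{t_{j-1} < n \le t_j}\|R_n - R_{t_{j-1}}\|$. Lemma~\ref{lem:moments} for $S$ and Burkholder's inequality for $B$ give $\E H_j^q \le C\ell_j^{q/2}$. Fix $\rho \in (1/q,1/2)$. Then $\Pr(H_j > j^\rho\ell_j^{1/2}) \le Cj^{-\rho q}$ is summable, so $H_j = O(j^\rho\ell_j^{1/2})$ with probability 1. Every $n$ in stage $j$ lies between two constant multiples of $j\ell_j = j^{\kappa+\tau+1}$. Together with Step 2, this shows that, with probability 1,
\begin{equation}
\label{eq:lambda}
\|R_n\| = O\big(j^\rho\ell_j^{1/2}\big) = O\big(n^{1/2}j^{\rho-1/2}\big) = O\big(n^{1/2-\lambda}\big), \qquad \lambda = \frac{1/2-\rho}{\kappa+\tau+1} .
\end{equation}
This is Condition~\ref{cond:sip} for the stationary chain.

\medskip
\noindent\textit{Step 4: other initial distributions.}
If $X_1 \sim \mu$, the law of $(Y_t)_{t > J}$ is within $\int d_J\,d\mu$ of its stationary law, and this tends to $0$ by bounded convergence. By maximal coupling, $\{Y_t\}$ can be made to agree eventually with a stationary version, for which we retain the Brownian motion constructed above. The two sequences of partial sums then differ by $O(1)$ with probability 1, so \eqref{eq:lambda} still holds.
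\end{proof}

\section{Proof of Corollary~\ref{cor:rules}}
\label{app:rules}

Write $T = T(\epsilon)$ and $v_n = [\mathrm{Vol}(C_\alpha(n))^{1/p} + n^{-1}]/K_n > 0$. For large $n$ the volume is a fixed multiple of $(c_n/n)^{p/2}(\det\Sigma_n)^{1/2}$. So, with probability 1, $\sqrt{n}\,v_n$ converges to a constant $v \in (0,\infty)$. On this event $T$ is finite and $T \to \infty$ as $\epsilon \to 0$. For small $\epsilon$ we then have $v_T \le \epsilon < v_{T-1}$, which gives $T/n_\epsilon \to 1$, where $n_\epsilon = (v/\epsilon)^2$.

By Theorem~\ref{thm:markov}, $T^{-1/2}(S_T - LB(T)) \to 0$ with probability 1. By Brownian scaling, for $x > 0$ and $0 < h < 1$,
\[
\Pr\big(\|B(T) - B(n_\epsilon)\| > x\sqrt{n_\epsilon}\big) \le \Pr\big(|T/n_\epsilon - 1| > h\big) + \Pr\Big(\sup_{|t-1| \le h}\|B(t) - B(1)\| > x\Big).
\]
The right side vanishes on letting $\epsilon \to 0$ and then $h \to 0$. Hence $\sqrt{T}(\theta_T - \theta) = T^{-1/2}S_T$ converges in distribution to $N_p(0,\Sigma)$. Since $\Sigma_T \to \Sigma$, Slutsky's lemma shows that $T(\theta_T - \theta)^T\Sigma_T^{-1}(\theta_T - \theta)$ converges in distribution to $\chi^2_p$. As $c_T \to \chi^2_{1-\alpha,p}$, the coverage probability tends to $1-\alpha$. \qed

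\end{document}
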